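# On the uniqueness of the normalization in the CQ algorithm with variable steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang proved that the CQ algorithm for the split equality problem converges weakly, without knowledge of the operator norms, if both block gradients are divided by the larger of their norms and the step lengths are square summable but not summable. We determine all memoryless, scale-invariant, bounded and uniformly descending normalizations for which this theorem holds. In total dimension at least three, they are exactly those that keep the two block steps in a constant ratio. Unless a normalization is a rescaled linear map, suitable admissible step lengths send its iterates to infinity on a system of two linear equations. Hence normalized steepest descent in $\mathbb R^n$, $n\ge3$, converges for all consistent linear systems and all admissible step lengths only if the norm is Euclidean. We also give a problem with $2\times2$ matrices on which separate normalization of the blocks diverges for every nonincreasing nonsummable sequence of step lengths, from almost every feasible starting point.

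**Keywords** Split equality problem · CQ algorithm · Variable-step · Block normalization · Sign descent

**Mathematics Subject Classifications (2010)** 47J25 · 65K05 · 90C25 · 46C15

## 1 Introduction

Let $H_1,H_2,H_3$ be nonzero real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [11] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1}$$

It is called consistent if it has a solution. Put $H=H_1\times H_2$, $z=(x,y)$ and $Gz=Ax-By$. The CQ algorithm, which goes back to Byrne [4], is here the projected gradient method for $\frac12\|Gz\|^2$. A constant step has to be tuned to $\|G\|$. Following an idea of Yang [15], Wang [14] avoided this by setting $r_k=Ax_k-By_k$ and

$$\left[\begin{array}{l}x_{k+1}=P_C(x_k-\tau_kA^*r_k)\\ y_{k+1}=P_Q(y_k+\tau_kB^*r_k),\end{array}\right.\qquad \tau_k=\frac{\varrho_k}{\max(\|A^*r_k\|,\|B^*r_k\|)}. \tag{2}$$

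He proved weak convergence on consistent problems for all positive step lengths with

$$\sum_k\varrho_k=\infty,\qquad\sum_k\varrho_k^2<\infty. \tag{3}$$

The two blocks in (2) share one denominator. It seems at least as natural to let each block apply Yang's rule by itself:

$$x_{k+1}=P_C\Big(x_k-\varrho_k\frac{A^*r_k}{\|A^*r_k\|}\Big),\qquad y_{k+1}=P_Q\Big(y_k+\varrho_k\frac{B^*r_k}{\|B^*r_k\|}\Big), \tag{4}$$

with $0/0=0$. This is the block-normalized gradient method [16]. Sign descent [3], and more generally normalized steepest descent in any norm [2], are further choices. None of them changes when $A$ and $B$ are multiplied by a common scalar, so none needs the operator norms. This raises a question: *which normalizations can take the place of the one in (2)?*

We answer it for all rules that depend only on the direction of the current gradient and are bounded and uniformly descending (Definition 1). No continuity or symmetry is assumed. Let $\dim H\ge3$.

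- Wang's theorem holds for such a rule if and only if it takes ordinary gradient steps in the two blocks, with step sizes in a constant ratio (Theorem 2).
- If the rule is not a rescaled linear map, the iterates can tend to infinity on two linear equations without constraints, although the residual tends to zero (Theorem 1). The step lengths are comparable to $k^{-p}$, but are tailored to the problem. This covers every non-Euclidean norm on $\mathbb R^n$ (Corollary 1).
- For (4), and for a class of semialgebraic rules containing it, no tailoring is needed. One polyhedral problem defeats every nonincreasing nonsummable sequence of step lengths, from almost every feasible starting point (Theorem 3).

Convergence proofs under (3), such as those in [1, 14], rest on quasi-Fejér monotonicity. Richtárik and Qian [13] showed that Fejér monotonicity fails in general norms, and gave a piecewise linear convex function on which sign-type steps do not converge. The earlier counterexamples for sign descent by Karimireddy et al. [8] use a nonsmooth objective or stochastic gradients. That paper also points out that sign steps leave the row space of a least squares problem. In our examples the objective is a convex quadratic, the gradients are exact and the objective value converges to its minimum. The failure comes from oscillations across the solution set, which add up to an unbounded motion along it. The geometric part of the argument is related to the Blaschke–Kakutani characterization of ellipsoids [7].

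## 2 Preliminary

We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

**Definition 1** A *normalization* on $H$ is a map $D:H\setminus\{0\}\to H$ such that, for some $\mu,\Lambda>0$ and all $g\ne0$, $t>0$,

$$D(tg)=D(g),\qquad\|D(g)\|\le\Lambda,\qquad\langle g,D(g)\rangle\ge\mu\|g\|.$$

It is *of linear type* if $D(g)=\lambda(g)Tg$ for a linear map $T:H\to H$ and a positive function $\lambda$.

**Lemma 1** [14, Theorem 1] *If (1) is consistent and (3) holds, then every infinite sequence generated by (2) converges weakly to a solution.*

Let $\mathbb P(H)$ be the projective space of $H$, with points $[g]=\mathbb Rg$. The next lemma is the fundamental theorem of projective geometry without surjectivity, combined with the fact that the identity is the only field endomorphism of $\mathbb R$.

**Lemma 2** [5] *Let $F:\mathbb P(H)\to\mathbb P(H)$ be injective and map each projective line into a projective line. If its image is not contained in a projective line, then $F[g]=[Tg]$ for an injective linear map $T$.*

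**Lemma 3** *Let $(r_k)$ be a sequence in a Hilbert space and let $\varrho_k,c,L_0>0$. Suppose that $\|r_{k+1}-r_k\|\le L_0\varrho_k$ for all $k$, and that*

$$\langle r_k,r_{k+1}-r_k\rangle\le-c\varrho_k\|r_k\|\quad\text{whenever }\|r_k\|\ge L_0\varrho_k.$$

*Then there is $L>0$ such that*

(i) $\|r_{k+1}\|\le\max(\|r_k\|,L\varrho_k)$ *for all $k$;*

(ii) $r_k\to0$ *if $\varrho_k\to0$ and $\sum_k\varrho_k=\infty$;*

(iii) $\sum\{\varrho_k:\|r_k\|>L\varrho_k\}<\infty$ *if $(\varrho_k)$ is nonincreasing.*

*Proof* We may assume $c\le L_0$. Put $s_k=\|r_k\|$, $\ell=L_0^2/c$ and $L=3\ell$. If $s_k\ge\ell\varrho_k$, then $s_{k+1}^2\le s_k^2-c\varrho_ks_k$, so $s_{k+1}\le s_k-c\varrho_k/2$. Otherwise $s_{k+1}\le2\ell\varrho_k$. This gives (i). If $\sum_k\varrho_k=\infty$, the second case occurs infinitely often, and (ii) follows from (i).

For (iii), put $R_k=\max(s_k-2\ell\varrho_k,0)$. Then $R_{k+1}\le R_k+2\ell(\varrho_k-\varrho_{k+1})$, and $c\varrho_k/2$ may be subtracted on the right when $s_k>L\varrho_k$. Now sum over $k$. □

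## 3 The normalized algorithms

Let $D$ be a normalization and choose $z_1\in C\times Q$. If $Gz_k=0$, the algorithm stops at a solution. Otherwise $G^*Gz_k\neq0$, because $\langle z_k,G^*Gz_k\rangle=\|Gz_k\|^2$, and we set

$$z_{k+1}=P_{C\times Q}\big(z_k-\varrho_kD(G^*Gz_k)\big). \tag{5}$$

We call (5) *unconstrained* if $C\times Q=H$.

*Remark 1* Algorithms (2) and (4) correspond to $D(u,v)=(u,v)/\max(\|u\|,\|v\|)$ and $D(u,v)=(u/\|u\|,v/\|v\|)$. The second map is not of linear type, since it takes the same value at $(u,v)$ and $(u,2v)$.

We say that $D$ *drifts* if there are a bounded linear $G:H\to\mathbb R^2$ and a point $z_1$ with the following property. For every $p\in(0,1]$ there are positive step lengths for which the unconstrained iteration never stops and

$$\varrho_k\asymp k^{-p},\qquad\|Gz_k\|\asymp k^{-p},\qquad\|z_k\|\asymp\sum_{j\le k}j^{-p}. \tag{6}$$

For $p>1/2$ these step lengths satisfy (3).

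Since $\mu\le\|D\|\le\Lambda$, replacing $D$ by $D/\|D\|$ affects neither drifting nor being of linear type. In the next three lemmas we therefore assume $\|D(g)\|=1$ for all $g$.

**Lemma 4** *If $D$ is not odd, then it drifts.*

*Proof* Take a unit vector $g$ with $D(-g)\ne-D(g)$, and put $d_\pm=D(\pm g)/\langle\pm g,D(\pm g)\rangle$. Then $d_++d_-\ne0$. Let $Gz=(\langle g,z\rangle,0)$ and $z_1=g$. Choose the step lengths so that $\langle g,z_k\rangle=(-1)^{k-1}k^{-p}$.

With $\omega_k=k^{-p}+(k+1)^{-p}$, we get $\varrho_k\asymp\omega_k$ and $z_{k+1}=z_k-\omega_kd_\pm$, where the signs alternate. As $(\omega_k)$ decreases,

$$z_{k+1}=-\tfrac12(d_++d_-)\sum_{j\le k}\omega_j+O(1).$$

This proves (6). □

**Lemma 5** *Let $D$ be odd. If a two-dimensional subspace $E$ contains vectors $n_1,n_2,n_3$ such that $D(n_1),D(n_2),D(n_3)$ are linearly independent, then $D$ drifts.*

*Proof* We construct finite chains of steps that bring the residual back to its initial line but displace the iterate along $\ker G$.

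*Step 1. The operator.* Fix a countable dense set $\Gamma$ of lines through the origin of $E$ that includes $\mathbb Rn_1,\mathbb Rn_2,\mathbb Rn_3$. Put $\bar D=P_ED$ and $\bar d=\bar D(n_1)$. For $g\in E\setminus\{0\}$, the vector $\bar D(g)$ is nonzero and $\cos\angle(g,\bar D(g))\ge\mu$. Choose a symmetric positive definite operator $M$ on $E$ with

$$\cos\angle(M\bar d,\bar d)<\mu/2,\qquad M\bar D(g)\notin\mathbb Rg\quad\text{whenever }\mathbb Rg\in\Gamma. \tag{7}$$

This is possible. The first condition is open, and it holds for $\left(\begin{smallmatrix}1&m\\m&m^2+1\end{smallmatrix}\right)$ with $m$ large, in an orthonormal basis beginning with $\bar d/\|\bar d\|$. The second excludes only countably many proper subspaces of the symmetric operators.

Let $G=M^{1/2}P_E:H\to E\cong\mathbb R^2$, and put

$$d(r)=D(M^{1/2}r),\qquad u(r)=Gd(r),\qquad\Omega=\{r\ne0:\mathbb RM^{1/2}r\in\Gamma\}.$$

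A step sends $z$ to $z-\varrho d(r)$, and its residual $r=Gz$ to $r^+=r-\varrho u(r)$. Let $\vartheta(r)=\angle(r,u(r))$. Since $\langle r,u(r)\rangle\ge\mu\|M^{1/2}r\|$ and $u$ is bounded, (7) gives $\delta\in(0,\pi/4)$ such that

$$0<\vartheta(r)\le\pi/2-2\delta\qquad(r\in\Omega).$$

Call a step a *move* if $r,r^+\in\Omega$. If a chain of moves leads from $z$ to $z'$, then for $\xi\ne0$ and $h\in\ker G$ the same chain, with step lengths multiplied by $|\xi|$, leads from $\xi z+h$ to $\xi z'+h$. We use this symmetry throughout.

*Step 2. Reachable directions.* Let $r\in\Omega$ and $\vartheta=\vartheta(r)$. As $\varrho$ runs through $(0,\infty)$, the angle $\varphi=\angle(r,r^+)$ runs through $(0,\pi-\vartheta)$. By the law of sines,

$$\frac{\|r^+\|}{\|r\|}=\frac{\sin\vartheta}{\sin(\varphi+\vartheta)}.$$

This has three consequences.

(a) Each line of $\Omega$ within angle $\delta$ of $r^\perp$ is reached in one move, with $\sin\vartheta\le\|r^+\|/\|r\|\le1/\sin\delta$.

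(b) Some move has $\|r^+\|\le\|r\|\cos\delta$. Indeed, we may take $\varphi$ close to $\pi/2-\vartheta$.

(c) Fix an even $N>2\pi/\delta$. Each line of $\Omega$ is reached from $r$ by $N$ moves of type (a). To see this, let $\omega,\omega'\in[0,\pi)$ be the polar angles of the initial and final lines. Take the $j$th intermediate line in $\Omega$ within $\delta/4$ of the angle $\omega+j\pi/2+j(\omega'-\omega)/N$.

*Step 3. Contracting and expanding loops.* Let $r_*=M^{-1/2}n_1$. A *loop* is a chain of moves that takes the residual $r_*$ to a multiple $cr_*$. We call $c$ its *factor*.

Make many moves of type (b) and return by (c). The return multiplies the norm by at most $(\sin\delta)^{-N}$, so we obtain a loop with $|c|<1$. Running it twice gives a loop $\mathcal L_-$ with factor $c_-\in(0,1)$.

Next take single moves from $r_*$ with $\varrho\to\infty$. Their endpoints $r'$ tend to infinity in the direction of $-u(r_*)=-M^{1/2}\bar d$. Hence the directions of $g'=M^{1/2}r'$ and $s'=M^{-1/2}r'$ tend to those of $-M\bar d$ and $-\bar d$. By (7), eventually

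$$\cos\angle(g',s')<\mu/2,\qquad\cos\angle(g',\bar D(g'))\ge\mu.$$

So the angle between $s'$ and $\bar D(g')$ stays away from zero. The same is true of the angle $\vartheta(r')$ between their images under $M^{1/2}$.

Fix a line of $\Omega$ within $\delta/2$ of $u(r_*)^\perp$. By (a), we can move from $r'$ to this line and arrive with arbitrarily large norm. One fixed chain leads from there back to $\mathbb Rr_*$. Thus some loop has $|c|>1$.

*Step 4. A loop that moves along the kernel.* Take $z$ with $Gz=r_*$. The loop $\mathcal L_-$ sends it to $c_-z+h_0$ for some $h_0\in\ker G$. It therefore sends $z_*=z-h_0/(1-c_-)$ to $c_-z_*$. An arbitrary loop sends $z_*$ to $cz_*+h$ with $h\in\ker G$, and we call $h$ its *shift*. We claim that some shift is nonzero.

Suppose not. Let $Z$ consist of all nonzero multiples of the points reachable from $z_*$ by moves. Then $Z$ is invariant under moves, $G(Z)=\Omega$, and each point of $Z$ with residual in $\mathbb Rr_*$ is a multiple of $z_*$.

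The map $G$ is injective on $Z$. Indeed, take two points of $Z$ with equal residuals and apply to both the same chain leading to $\mathbb Rr_*$. Their difference is preserved. The endpoints are multiples of $z_*$ with equal residuals, so they coincide.

For $r\in\Omega$, let $z(r)$ be its preimage in $Z$ and put $\Pi(r)=\operatorname{span}\{z(r),d(r)\}$. By (a), this plane contains $z(r')$ for each $r'\in\Omega$ whose line is within $\delta$ of $r^\perp$. If the lines of $r,\tilde r\in\Omega$ make an angle less than $\delta$, then $\Pi(r)$ and $\Pi(\tilde r)$ share two independent vectors, and so they coincide. By density, $\Pi$ is constant on $\Omega$. One plane then contains $D(n_1),D(n_2),D(n_3)$. This contradiction proves the claim.

A loop with factor and shift $(c,h)$, followed by one with $(c',h')$, gives $(cc',h+ch')$. If the expanding loop of Step 3 has zero shift, append it sufficiently often to a loop with nonzero shift. In either case there is a loop with $|c|>1$ and $h\neq0$. Running it twice gives a loop $\mathcal L_+$ with

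$$c_+=c^2>1,\qquad h_+=(1+c)h\ne0.$$

*Step 5. The step lengths.* Start at $z_*$. Before round $j$ the iterate has the form $\xi_jz_*+\sigma_jh_+$, where $\xi_1=1$ and $\sigma_1=0$. In round $j$, run $\mathcal L_+$ if $\xi_j<j^{-p}$ and $\mathcal L_-$ otherwise. The first choice increases $\sigma_j$ by $\xi_j$, and the second leaves it unchanged.

Each round multiplies $j^p\xi_j$ by $c_\pm(1+1/j)^p$. Hence $j^p\xi_j$ stays between two positive constants, and the number of consecutive uses of $\mathcal L_-$ is bounded. It follows that $\sigma_j\asymp\sum_{i\le j}i^{-p}$.

A round has a bounded number of moves. During round $j$, the step lengths and residual norms are comparable to $\xi_j$, and the iterates are $\sigma_jh_++O(\xi_j)$. This proves (6). □

**Lemma 6** *Let $\dim H\ge3$. If $D$ is odd and maps each two-dimensional subspace into a two-dimensional subspace, then it is of linear type.*

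*Proof* The map $F[g]=[D(g)]$ sends projective lines into projective lines. For a finite-dimensional subspace $W$, the descent condition gives

$$\|P_Wg\|<\mu\|g\|\ \Longrightarrow\ D(g)\notin W. \tag{8}$$

In particular, the image of $F$ is not contained in a line.

We show that $F$ is injective. Suppose that $F(p_1)=F(p_2)=[d]$ with $p_1\ne p_2$, and work in a projective plane containing $p_1$ and $p_2$. By (8), $F\ne[d]$ on a nonempty open subset of this plane. Choose a point $o$ in that subset and off the line $p_1p_2$. The distinct lines $\ell_i=op_i$, $i=1,2$, are both mapped into the line $m$ through $[d]$ and $F(o)$. By (8) again, the plane has a nonempty open subset $U$ with $F(U)\cap m=\emptyset$.

Let $q\in\ell_1\setminus\{o\}$. A line through $q$ and a point of $U$ meets $\ell_2$ at some $q'\neq o$. For all $\tilde q\in\ell_1$ near $q$, the line $\tilde qq'$ also meets $U$. Its image therefore lies in a line other than $m$, which meets $m$ at most once. Hence $F(\tilde q)=F(q')$.

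Thus $F$ is locally constant on the connected set $\ell_1\setminus\{o\}$, and so equals $[d]$ there. But (8) gives $F\neq[d]$ on a nonempty open subset of $\ell_1$, a contradiction.

Lemma 2 now yields $D(g)=\lambda(g)Tg$ with $\lambda(g)\langle g,Tg\rangle>0$. The form $\langle g,Tg\rangle$ is continuous on each plane and vanishes only at zero, so it has constant sign. Replacing $T$ by $-T$ if necessary makes $\lambda$ positive. □

**Theorem 1** *Let $\dim H\ge3$ and let $D$ be a normalization.*

(i) *If $D$ is not of linear type, then it drifts.*

(ii) *If $D$ is of linear type and $\dim H<\infty$, then the unconstrained iteration stops at or converges to a solution, for every $G$, every $z_1$ and all positive $\varrho_k\to0$ with $\sum_k\varrho_k=\infty$.*

*Proof* Part (i) follows from Lemmas 4–6.

For (ii), suppose that the iteration does not stop. There is $c>0$ with $\|G^*r\|\ge c\|r\|$ on the range of $G$. The residuals $r_k=Gz_k$ thus satisfy

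$$\|r_{k+1}-r_k\|\le\Lambda\|G\|\varrho_k,\qquad\langle r_k,r_{k+1}-r_k\rangle\le-\mu c\varrho_k\|r_k\|.$$

By Lemma 3, $r_k\to0$. The iterates lie in $z_1+T(\operatorname{ran}G^*)$. The operator $G$ is injective on $T(\operatorname{ran}G^*)$, because $\langle r,GTg\rangle=\langle g,Tg\rangle>0$ when $g=G^*r\ne0$. Hence $(z_k)$ converges to a point of $\ker G$. □

We can now answer the question of the introduction.

**Theorem 2** *Let $\dim H_1+\dim H_2\ge3$ and let $D$ be a normalization on $H_1\times H_2$. The following are equivalent.*

(i) *For every consistent SEP on $H_1\times H_2$, every $z_1\in C\times Q$ and every positive sequence satisfying (3), algorithm (5) stops at or converges weakly to a solution.*

(ii) *Statement (i) holds for the problems with $H_3=\mathbb R^2$.*

(iii) *There are constants $a,b>0$ and a positive function $\lambda$ such that $D(u,v)=\lambda(u,v)\,(au,bv)$.*

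*Proof* Clearly (i) implies (ii).

Assume (ii). A weakly convergent sequence is bounded, so Theorem 1(i) with $p=1$ gives $D(g)=\lambda(g)Tg$. Let $u\neq0$ and $D(u,v)=(d_1,d_2)$. Suppose that $d_1$ is not a positive multiple of $u$. Then there is $w$ with $\langle u,w\rangle<0\le\langle d_1,w\rangle$. Consider

$$Ax=(\langle u,x\rangle,0),\quad By=(-\langle v,y\rangle,0),\quad C=\{x:\langle d_1,x-u\rangle\ge0\},\quad Q=\{0\}.$$

This problem has a solution $(u+tw,0)$ with $t>0$. At $z_1=(u,0)$ the gradient is $\|u\|^2(u,v)$, and $P_C(u-\varrho d_1)=u$ for all $\varrho>0$. The iteration thus remains forever at a point that is not a solution, contrary to (ii).

Write $T=(T_{ij})$ in blocks. We have shown that $T_{11}u+T_{12}v$ is a positive multiple of $u$ whenever $u\ne0$. Taking $v=0$ gives $T_{11}=aI$ with $a>0$. Then $a\|u\|^2+\langle u,T_{12}v\rangle>0$ for all $v$ and all $u\neq0$, so $T_{12}=0$. Exchanging the blocks gives $T_{22}=bI$ with $b>0$ and $T_{21}=0$. This is (iii).

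Assume (iii). In the variables $(x/\sqrt a,y/\sqrt b)$, an infinite run of (5) is a run of (2) for the data $\sqrt aA$, $\sqrt bB$, $C/\sqrt a$, $Q/\sqrt b$. Its step lengths are

$$\varrho_k\,\lambda(G^*r_k)\max\big(\sqrt a\|A^*r_k\|,\sqrt b\|B^*r_k\|\big)\asymp\varrho_k\|D(G^*r_k)\|\asymp\varrho_k.$$

They satisfy (3), so Lemma 1 gives (i). □

**Corollary 1** *Let $\mathcal N$ be a norm on $\mathbb R^n$, $n\ge3$. For each direction $g$, let $D(g)$ be any maximizer of $\langle g,d\rangle$ subject to $\mathcal N(d)\le1$. The unconstrained iterates are bounded for every $G$, every starting point and every positive sequence satisfying (3) if and only if $\mathcal N$ comes from an inner product. In that case the iteration stops at or converges to a solution.*

*Proof* The map $D$ is a normalization, and it is of linear type if $\mathcal N$ comes from an inner product. By Theorem 1 it suffices to prove the converse.

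Let $D=\lambda T$. Take a plane with orthonormal basis $e_1,e_2$, and let $\gamma$ be a counterclockwise Lipschitz parametrization of its intersection with the unit sphere of the dual norm. The function $s\mapsto\langle D(\gamma(t)),\gamma(s)\rangle$ is maximal at $s=t$. Therefore $\langle T\gamma,\gamma'\rangle=0$ almost everywhere. By Green's formula, the integral of this function is the enclosed area times $\langle e_2,Te_1\rangle-\langle e_1,Te_2\rangle$.

So $T$ is symmetric, and $\langle T\gamma,\gamma\rangle$ is constant. As the plane was arbitrary, the dual unit sphere is an ellipsoid. □

*Remark 2* The dimension bound in Theorem 1(i) is sharp. The proof of part (ii) gives $Gz_k\to0$ for every normalization in finite dimension. If $\dim H=2$ and $D$ is odd, then either $G$ is injective or the iterates stay on a line on which $G$ is injective. Thus no odd normalization drifts in the plane.

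## 4 Nonincreasing steps

The step lengths built in Lemma 5 need not be monotone. One might hope that (4) is safe for a regular sequence such as $1/k$. We show that it is not.

Consider rules on $\mathbb R^2\times\mathbb R^2$ whose block steps depend only on the norms of the block gradients:

$$D(u,v)=\frac{(\phi(t)u,\ \psi(t)v)}{\|u\|},\qquad t=\frac{\|v\|}{\|u\|},\qquad u,v\ne0. \tag{9}$$

Algorithm (2) has $\phi=\psi=1/\max(1,t)$, while (4) has $\phi=1$ and $\psi=1/t$. For $t_0>0$ and $\nu\in(-1,1]$, consider the consistent problem

$$A=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\quad B=t_0\begin{pmatrix}\sqrt{2-\nu^2}&\nu\\0&1\end{pmatrix},\quad C=\mathbb R\times[0,\infty),\quad Q=\mathbb R\times\{0\}. \tag{10}$$

Both matrices are invertible, so only the values (9) of $D$ are used.

**Theorem 3** *Let $\phi,\psi:(0,\infty)\to(0,\infty)$ be continuous and semialgebraic, with $\theta=\phi/\psi$ not constant. Then $t_0$ and $\nu$ can be chosen so that the following holds for (10). For every positive nonincreasing sequence with $\sum_k\varrho_k=\infty$, and for almost every starting point in the three-dimensional set $C\times Q$, algorithm (5) never stops and*

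$$\|z_k\|\asymp\sum_{j\le k}\varrho_j\to\infty.$$

*Moreover, $Ax_k-By_k\to0$ if $\varrho_k\to0$. For algorithm (4) one may take $t_0=\nu=1$.*

*Proof* Since $\phi$ and $\psi$ are semialgebraic, there is a polynomial $P(t,s)=\sum_{i=0}^mp_i(t)s^i$ with $p_m\not\equiv0$ and

$$P(t,\phi(t))=P(t,\psi(t))=0\qquad(t>0).$$

The function $\theta$ is continuous, nonconstant and piecewise $C^1$. We can therefore choose $t_0$ with $\theta'(t_0)\ne0$ and $p_m(\pm t_0)\ne0$. For (4), take $P=(s-1)(ts-1)$ and $t_0=1$.

*Step 1. A monotone linear functional.* Put $\kappa=t_0\sqrt{2-\nu^2}$. Write $x=(x',x'')$, $y=(y',0)$ and $r=Ax-By=(r',r'')$. Then $r'=x'-x''-\kappa y'$ and $r''=x''\ge0$. The ratio $t=\|B^*r\|/\|A^*r\|$ satisfies

$$t^2-t_0^2=2t_0^2(1+\nu)\frac{r'r''}{\|A^*r\|^2},\qquad\|A^*r\|^2=2r'^2-2r'r''+r''^2. \tag{11}$$

With $\alpha=\varrho\phi(t)/\|A^*r\|$ and $\beta=\varrho\psi(t)/\|A^*r\|$, one step reads

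$$x'_+=x'-\alpha r',\qquad y'_+=y'+\kappa\beta r',\qquad r''_+=\max\big(r''+\alpha(r'-r''),0\big). \tag{12}$$

For $\sigma=x'+\theta(t_0)y'/\kappa$ we obtain

$$\sigma_+-\sigma=-\beta\big(\theta(t)-\theta(t_0)\big)r'.$$

By (11), $t\to t_0$ uniformly in $r$ as $\nu\to-1$. Fix $\nu$ so that $(\theta(t)-\theta(t_0))/(t^2-t_0^2)$ has constant sign and stays away from zero for all values $t\neq t_0$ that occur. For (4) this quotient is $1/(t+1)$, so $\nu=1$ will do.

The ratio $t$ ranges over a compact subset of $(0,\infty)$. Hence $\alpha$ and $\beta$ are comparable to $\varrho/\|r\|$. By (11), $\sigma$ is monotone along every run, and for some $c_0>0$,

$$|\sigma_+-\sigma|\ge c_0\varrho\,\frac{r'^2r''}{\|r\|^3}. \tag{13}$$

*Step 2. The residual.* Put $w=r'+r''$ and $\gamma=\alpha+\kappa^2\beta$. There are $c_1,c_2>0$ such that

$$w_+=w-\gamma r',\qquad c_1\varrho\le\alpha\|r\|\le\gamma\|r\|\le c_2\varrho.$$

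Consequently $\|r_+-r\|\le4c_2\varrho$ and

$$\langle r,r_+-r\rangle=-\gamma r'^2+(r''-r')(r''_+-r'').$$

Both terms on the right are nonpositive. Let $\|r\|\ge4c_2\varrho$, so that $\alpha\le1/4$. If $|r'|\ge r''/2$, the first term is at most $-\alpha\|r\|^2/5$. Otherwise the maximum in (12) is attained by its first entry, and the second term is $-\alpha(r''-r')^2\le-\alpha\|r\|^2/5$.

So Lemma 3 applies to every infinite run. It gives the assertion about the residual, and a constant $L$ that we now use.

*Step 3. Every infinite run escapes.* Put $c=c_1/6$. Choose $\eta\in(0,1/2]$ with $(2L+c_2)\eta\le c/2$, and an integer $N\ge10L/c+4$. Define three sectors of nonzero residuals:

$$S_\pm=\{0\le r''\le\pm\eta r'\},\qquad S_0=\{|r'|\le\eta r''\}.$$

Outside them, the fraction in (13) is at least $\eta^3/8$.

Call $k$ *regular* if $\|r_k\|\le L\varrho_k$ and $\varrho_{k+N}\ge\varrho_k/2$. If the second condition fails, then $\varrho_k<2(\varrho_k-\varrho_{k+N})$. Together with Lemma 3(iii), this shows that the sum of $\varrho_k$ over irregular $k$ is finite.

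We claim that, for regular $k$, one of $r_k,\dots,r_{k+N}$ lies outside the three sectors. Suppose not, and rescale so that $\varrho_k=1$. By Lemma 3(i), these residuals have $\|r\|\le L$ and $|w|\le2L$. We have $|r'-r''|\ge\|r\|/3$ on all three sectors and $|r'|\ge\|r\|/3$ on $S_\pm$. Therefore $\alpha|r'-r''|\ge c$ at each of these points, and

$$\gamma|r'|\ge c,\ \ r''\le L\eta\quad\text{on }S_\pm,\qquad\quad\gamma|r'|\le c_2\eta,\ \ |r'|\le L\eta\quad\text{on }S_0.$$

These bounds restrict the possible transitions.

- From $S_+$ we get $r''_+\ge c>L\eta$, so the next point is in $S_0$.
- From $S_-$ we get $r''_+=0$, so the next point is not in $S_0$.
- Two consecutive points cannot lie in $S_0$. Otherwise $r''_+>0$, so $r''$ would fall by at least $c$. But $r''=w-r'$ changes by at most $(c_2+2L)\eta\le c/2$.
- From a point of $S_0$ reached from $S_+$, we get $w_+\ge c-(L+c_2)\eta>0$. Since $w<0$ on $S_-$, the next point is in $S_+$.

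Thus, before the first visit to $S_+$, all points except possibly the first lie in $S_-$. There $w$ is negative and grows by at least $c$ per step, so there are at most $2L/c+2$ such points in all. From the first visit on, the points alternate between $S_+$ and $S_0$. There $w$ is positive and falls by at least $c/2$ every two steps, which allows at most $8L/c+2$ points. The total is less than $N+1$, and the claim follows.

By (13), there is $c_3>0$ with $|\sigma_{k+N+1}-\sigma_k|\ge c_3\varrho_k$ for all regular $k$. Summing and using the monotonicity of $\sigma$, we find

$$(N+1)\,|\sigma_{n+N+1}-\sigma_1|\ge c_3\sum_{k\le n}\varrho_k-O(1).$$

This gives the lower bound for $\|z_k\|$. The upper bound holds because $\|z_{k+1}-z_k\|=O(\varrho_k)$.

*Step 4. Almost every run is infinite.* We use a non-Archimedean absolute value on a field of real numbers, a device familiar from [10]. Fix $(\varrho_k)$, $x_1''$ and $y_1'$. Let $\mathbb F$ be the countable field generated by these numbers, by $t_0,\nu,\kappa$ and by the coefficients of $P$. Suppose that $\xi=x_1'$ is transcendental over $\mathbb F$. This excludes only countably many values.

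The formula $|f(\xi)|_*=2^{\deg f}$ defines a non-Archimedean absolute value on $\mathbb F(\xi)$ that is trivial on $\mathbb F$. It extends to every algebraic extension [9, Ch. XII], in particular to the field $\mathbb K$ of real numbers algebraic over $\mathbb F(\xi)$.

We show by induction that $x'-\xi$, $x''$ and $y'$ lie in the ring $\mathcal O=\{s\in\mathbb K:|s|_*\le1\}$. If they do, then $|r'|_*=2$ and $|r''|_*\le1$. In particular $r\ne0$, so the algorithm does not stop. By (11),

$$\big|\,\|A^*r\|\,\big|_*=2,\qquad|t^2-t_0^2|_*<1.$$

Hence $|t-t_0|_*<1$ or $|t+t_0|_*<1$. In either case $|p_m(t)|_*=1$ and all $p_i(t)$ lie in $\mathcal O$. The roots $\phi(t)$ and $\psi(t)$ of $P(t,\cdot)$ then lie in $\mathcal O$ too. So $|\alpha|_*,|\beta|_*\le1/2$, and (12) completes the induction.

The starting points of finite runs form a Borel set, and we have shown that it meets each line in the $x'$ direction in a countable set. By Fubini's theorem it is null. □

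## 5 A demonstration example

For sign descent, drift without constraints can be exhibited with exact power-law steps, and it survives momentum. Let $\mathbf 1=(1,1,1)$, and let $G$ be the orthogonal projection of $\mathbb R^3$ onto $\mathbf 1^\perp$. Fix $p\in(0,1]$ and $\beta\in[0,1)$. With $m_0=0$ and $\varrho_k=(k+k_0)^{-p}$, consider the method of [3]:

$$m_k=\beta m_{k-1}+Gz_k,\qquad z_{k+1}=z_k-\varrho_k\operatorname{sign}(m_k).$$

**Proposition 1** *Let $k_0\ge0$ be arbitrary if $\beta=0$, and sufficiently large if $\beta>0$. Then there is a starting point for which $Gz_k\to0$ and $\langle\mathbf 1,z_k\rangle=\sum_{j<k}\varrho_j\to\infty$.*

*Proof* Index the standard basis $(e_j)$ modulo 3, and put $q_k=2\sum_{j\ge k}\varrho_jGe_j$. The series converges by Dirichlet's test, so $q_k\to0$. Let $\Delta_j=\varrho_j-\varrho_{j+1}$. In the ordered basis $(e_k,e_{k+1},e_{k+2})$,

$$q_k=\frac23\sum_{j=k,k+3,\dots}\big(2\Delta_j+\Delta_{j+1},\ \Delta_{j+1}-\Delta_j,\ -\Delta_j-2\Delta_{j+1}\big).$$

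Since $(\Delta_j)$ is positive and strictly decreasing, the signs are $(+,-,-)$.

As $k_0\to\infty$, we have $\Delta_{j+1}/\Delta_j\to1$ uniformly in $j$. Hence $3q_k/(2\varrho_k)\to(1,0,-1)$ uniformly in $k$. With the same scaling and basis, $q_k+\beta q_{k-1}$ and $q_k+\beta q_{k-1}+\beta^2q_{k-2}$ tend uniformly to

$$(1,\,-\beta,\,\beta-1)\qquad\text{and}\qquad(1-\beta^2,\,\beta^2-\beta,\,\beta-1).$$

For $0<\beta<1$ these also have signs $(+,-,-)$. Grouping the terms in threes, with the last group possibly incomplete, we conclude that

$$\operatorname{sign}\Big(\sum_{i=0}^{k-1}\beta^iq_{k-i}\Big)=2e_k-\mathbf 1.$$

Start at $z_1=q_1$. Induction gives $Gz_k=q_k$ and $z_{k+1}=z_k-\varrho_k(2e_k-\mathbf 1)$. Each step thus adds $\varrho_k$ to $\langle\mathbf 1,z_k\rangle$. □

The starting point here is a special one, in contrast with Theorem 3. The orthogonal polar factor of an invertible diagonal matrix is its entrywise sign. So the same example, placed on the diagonal of a $3\times3$ matrix, applies to exactly orthogonalized momentum, the idealized form of Muon [6].
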